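# The Limit Law of Leave-One-Out Cross-Validation for High-Dimensional Model Selection Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leave-one-out cross-validation (LOO) is nearly unbiased, and it is provably accurate for many convex methods in high dimension. We determine what it does for information criteria and best subset selection in sparse Gaussian regression with many more features than observations. The LOO error converges in distribution to an explicit non-degenerate functional of a Poisson process, and the limits for procedures of different complexity are independent. Consequently, when LOO chooses the penalty or the subset size, the error it reports tends to zero in probability, while the true prediction error tends to twice that of the best candidate. The same holds for every fixed validation size. In contrast, 10-fold and half-half cross-validation assess all the penalties correctly. The proofs rest on a limit theorem for the nearly optimal subsets, which form mutually orthogonal clusters with Poisson distributed criterion values.

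**Key words:** Cross-validation, leave-one-out, data splitting ratio, information criterion, best subset selection, random energy model

## 1 Introduction

A data analyst with several model selection procedures at hand still has to pick one, and cross-validation (CV) is the usual referee. The analyst must then decide how many observations to set aside at a time. The oldest answer is one (Allen, 1974; Stone, 1974). In this article we ask whether that answer can be trusted when the procedures search through the subsets of a large number of features.

The classical theory is reassuring about prediction. LOO behaves like AIC (Stone, 1977). It does not identify a true finite-dimensional model (Shao, 1993), but it is asymptotically efficient in nonparametric regression (Li, 1987). For regular estimators it typically has the smallest variance among the $k$-fold methods (Burman, 1989; O'Connell and Speiser, 2026). In high dimension it remains accurate for convex penalized regression (Rahnama Rad et al., 2020) and for gradient descent on least squares (Patil et al., 2024). Pintelas (2026) gives exact variance formulas for CV with convex learners.

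Less is known for procedures that contain a search. The general guarantees need a growing validation size $n_v$ (van der Vaart et al., 2006; Yang, 2007; Zhang and Yang, 2015). Lower bounds on the error of CV are known for particular classification rules (Kearns and Ron, 1999; Nachum et al., 2026). For subset selection, Breiman and Spector (1992) found in simulations that LOO selects worse than 5-fold or 10-fold CV, and Breiman (1996) attributed this to instability. Zhang and Yang (2015), whose work is our starting point, studied CV as a selector of model selection procedures. They suggested that their condition $n_v\to\infty$ may be necessary. They also concluded from simulations that LOO is at or near the best for estimating prediction error, even for unstable procedures.

We settle these questions for exhaustive subset search under a Gaussian design, by finding the joint limit distribution of the LOO errors of any finite number of procedures of distinct complexity. The limits are random and independent, and each can be arbitrarily close to the training error. Given a full range of penalties, LOO therefore finds a nearly interpolating model that appears to predict perfectly, and it does so with probability tending to one. To our knowledge, neither the limit law nor this failure has been established before.

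The limit is the random energy model of Derrida (1981). Its invariance under independent perturbations, which we use, was studied by Ruzmaikina and Aizenman (2005). Subag and Zeitouni (2017) obtained a Poisson limit for the deepest minima of pure spherical spin glasses, and Chatterjee (2014) relates small perturbations to multiple near-optima. In regression, Gamarnik and Zadik (2022) used moment calculations to study overlaps of good subsets with binary coefficients. Obuchi and Sakata (2019) linked multiple solutions to the instability of an approximate CV formula by the replica method. Tibshirani (2015) and Mikkelsen and Hansen (2018) studied the degrees of freedom due to jumps between models. Our main new tool is a deformation of the design that asymptotically preserves its distribution, fixes the winning fit, and handicaps every competitor that overlaps with it.

Two objections come to mind. How can a nearly unbiased estimate be so wrong? And is this anything more than the familiar discontinuity of subset selection? We return to both in the last section.

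Section 2 sets up the problem. Section 3 gives the limit law, and Section 4 its consequences for selecting a procedure. Section 5 examines two common beliefs about LOO, and Section 6 concludes. All proofs are in the Appendix.

## 2 Cross-validation of subset selection procedures

We observe
$$Y=X\beta^*+\varepsilon,$$
where the $n\times p$ matrix $X$ and the vector $\varepsilon$ have mutually independent $N(0,1)$ entries. Unit noise variance is only a normalization. The support $M^*$ of $\beta^*$ has size $q$, which may be zero. All quantities may depend on $n$. Put
$$L=\log(p/n),\qquad K=\lfloor 2n(\log L)/L\rfloor .$$
Two conditions are assumed throughout.

- **Condition 1.** $L\to\infty$ and $L=o(n)$.
- **Condition 2.** $\|\beta^*\|$ is bounded and $qL=o(n)$.

A procedure $\delta$ returns a minimizer $\widehat\beta$ of
$$Q(\beta)=\|Y-X\beta\|^2+\lambda\|\beta\|_0\quad\text{subject to }\|\beta\|_0\le k,$$
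with ties broken by a fixed ordering of the subsets. We consider two types. An *information criterion* has $\lambda>0$ and no size constraint. Examples are AIC ($\lambda=2$), BIC ($\lambda=\log n$) and RIC ($\lambda=2\log p$; Foster and George, 1994). *Best subset selection* has $\lambda=0$ and a given size $k$. The training error and the prediction error are
$$\mathrm{Tr}(\delta)=\|Y-X\widehat\beta\|^2/n,\qquad \mathrm{Err}(\delta)=1+\|\widehat\beta-\beta^*\|^2 .$$

**DEFINITION 1** *An information criterion with $\lambda/(2L)\to\ell\in(0,\infty)$ has level $b=(1-\ell)_+$. Best subset selection with $2kL/n\to x\in(0,\infty)$ has level $b=1-e^{-x}$.*

The level turns out to be the fraction of the noise that the procedure fits.

Let $\mathcal S$ be a collection of validation sets $I\subset\{1,\dots,n\}$ of size $n_v$, chosen without looking at the data. Let $\widehat\beta_{-I}$ be the fit to the observations outside $I$, with the same $\lambda$ and $k$. Then
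$$CV(\delta)=\frac1{n_v|\mathcal S|}\sum_{I\in\mathcal S}\|Y_I-X_I\widehat\beta_{-I}\|^2 .$$
We assume that every observation is validated equally often. This covers LOO, leave-$n_v$-out, and single or repeated partitions into equal folds.

## 3 What leave-one-out measures

We first describe the competitors of the winning model. Call $\Gamma(\beta)=Q(\beta)-Q(\widehat\beta)$ the *gap* of a feasible $\beta$. For $0<b<1$, let $G_1=0$, and let the increments $G_{j+1}-G_j$ be independent exponential variables with means $2(1-b)/j$.

**THEOREM 1** *Let $\delta$ have level $b\in(0,1)$. There are $x_n\to\infty$ and $\rho_n\to0$ such that, with probability tending to 1, the set $\{\Gamma\le x_n\}$ splits into clusters with*
$$\frac{\|X(\beta-\beta')\|^2}{n}\le\rho_n\ \text{ within a cluster},\qquad \Big|\frac{\|X(\beta-\beta')\|^2}{n}-2b(1-b)\Big|\le\rho_n\ \text{ between clusters}.$$
*Let $0=G_{n,1}\le G_{n,2}\le\cdots$ be the smallest gaps in the clusters. Then $(G_{n,j})_j$ converges to $(G_j)_j$ in finite-dimensional distributions. For finitely many procedures of distinct levels the convergence is joint, and the limits are independent.*

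As the proof shows, the distance $2b(1-b)$ means that the estimation errors $\beta-\beta^*$ and $\beta'-\beta^*$ are asymptotically orthogonal.

Now let $Z_0,Z_1,\dots$ be independent $N(0,I_{n_v})$ vectors, independent of $(G_j)$. Define
$$R_j=(1-b)Z_0+\sqrt{b(1-b)}\,Z_j,\qquad J=\arg\max_{j\ge1}\{\|R_j\|^2-G_j\},$$
$$V_b=\frac1{n_v}E\big(\|R_J\|^2\mid G_1,G_2,\dots\big),$$
and put $V_0=1$. The maximizer exists because, almost surely, $G_j/\log j\to2(1-b)$ and $\limsup_j\|R_j\|^2/\log j\le2b(1-b)$.

**THEOREM 2** *Let $n_v$ be fixed, and let $\delta_1,\dots,\delta_m$ have distinct levels $b_1,\dots,b_m\in[0,1)$. Then $\mathrm{Tr}(\delta_l)\to1-b_l$ and $\mathrm{Err}(\delta_l)\to1+b_l$ in probability, and*
$$\big(CV(\delta_1),\dots,CV(\delta_m)\big)\ \xrightarrow{d}\ (V_{b_1},\dots,V_{b_m}),$$
*with independent coordinates. For $b>0$ we have $EV_b=1+b$, and the essential infimum of $V_b$ is $1-b$.*

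**Remarks:**

1. The vector $R_j$ is the residual of the $j$th cluster on the validation set. Deleting that set improves the criterion value of the cluster by $\|R_j\|^2$, so cluster $J$ wins on the training set.

2. Averaging over splits removes the randomness of the $Z_j$. It cannot remove that of the $G_j$, which all splits share.

## 4 Selecting a model selection procedure

### 4.1 Fixed and growing validation sizes

Let $\Lambda_n$ be a finite set of at least two procedures. Each is either an information criterion with $2\le\lambda\le C_0L$, for a constant $C_0$, or best subset selection with $k\le K$. Let $\widehat\delta$ minimize $CV$ over $\Lambda_n$. Call $\Lambda_n$ *rich* if it contains a sequence of level $b$ for every $b\in(0,1)$. The penalties $2,3,\dots,\lceil3L\rceil$ form a rich set, and so do the sizes $0,1,\dots,K$.

**THEOREM 3** *If $\Lambda_n$ is rich and $n_v$ is fixed, then, in probability,*
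$$CV(\widehat\delta)\to0,\qquad \mathrm{Err}(\widehat\delta)\to2,\qquad \min_{\delta\in\Lambda_n}\mathrm{Err}(\delta)\to1 .$$

**THEOREM 4** *Let $\Lambda_n$ consist of information criteria. If $n_v/\log|\Lambda_n|\to\infty$, $n_v\le n/2$ and $\log|\mathcal S|=o(n)$, then*
$$\max_{\delta\in\Lambda_n}|CV(\delta)-\mathrm{Err}(\delta)|\to0\quad\text{in probability}.$$
*In particular, $\mathrm{Err}(\widehat\delta)-\min_\delta\mathrm{Err}(\delta)\to0$ in probability.*

**Remarks:**

1. Theorem 3 applies when $\beta^*=0$. LOO then reports perfect prediction of pure noise, by a model with $o(n)$ variables.

2. The ratio $p/n$ may diverge arbitrarily slowly. By a diagonal argument, for either of the two rich sets above, Theorem 3 holds to any prescribed accuracy and confidence when $p/n$ tends to a large enough constant. This is the proportional regime in which LOO succeeds for convex methods.

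### 4.2 An application: BIC or RIC?

Suppose $\log p/\log n\to\alpha\in(3/2,\infty)$. Then BIC has level $b=(2\alpha-3)/(2\alpha-2)>0$ and RIC has level 0. So RIC estimates the regression function consistently and BIC does not.

**COROLLARY 4.1** *In this setting, let $n_v\le n/2$ and $\log|\mathcal S|=o(n)$. Then CV prefers RIC to BIC with probability tending to 1 if and only if $n_v\to\infty$.*

Thus the requirement $n_v\to\infty$ in Theorem 2 of Zhang and Yang (2015) cannot be dropped. This is so even for two standard criteria whose losses differ by a constant, with all possible splits averaged.

## 5 Two beliefs about leave-one-out

### 5.1 "LOO is a safe estimate of the prediction error"

For a procedure of positive level, Theorem 2 shows that LOO falls below the noise variance with probability bounded away from zero. The true error tends to $1+b$, so the mean squared error of LOO does not vanish. For information criteria, 10-fold CV is consistent by Theorem 4. Zhang and Yang (2015) were right that LOO need not have high variance. For exhaustive search with $p\gg n$, however, the older warning of Kohavi (1995) holds in a strong form.

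### 5.2 "LOO may keep a few extra variables, but it predicts well"

This belief comes from applying LOO to fixed models. When LOO is applied to procedures, with the search repeated on every training set, Theorem 3 says that the chosen model absorbs essentially all the noise. The failure therefore concerns prediction as well as identification.

## 6 Concluding remarks

### 6.1 Answers to the two objections

There is no conflict with unbiasedness, since $EV_b=1+b$. But LOO detects overfitting only through those deletions that make a different cluster win. When the leading cluster is well ahead, few deletions do so, and LOO nearly reproduces the training error. Each level gives an independent chance of a large lead, and minimizing over the levels finds one.

Discontinuity alone does not explain this, because many small jumps could average out. The essential fact is that small changes of the model contribute nothing in the limit (Lemmas 6 and 7). Everything is decided by a tight number of jumps between orthogonal fits.

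### 6.2 Summary and discussion

The number of observations in each validation set matters even when every observation is eventually validated. Our results concern exact minimizers and independent Gaussian features, and they make no claim about stepwise algorithms. They are asymptotic, and convergence may be slow because it is governed by $\log(p/n)$. For rich candidate sets, validation sizes that diverge too slowly for Theorem 4 remain to be classified.

## Appendix: Proofs

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cn}$ for large $n$. Constants $c,C$ may depend on the levels and on fixed tolerances. For a coefficient vector $\beta$ write
$$v=\beta-\beta^*,\qquad r=Y-X\beta=\varepsilon-Xv,$$
and likewise $v',r'$ for $\beta'$. Let $P_U$ project onto the span of the columns $X_U$. For $U\supseteq M^*$ put
$$r_U=(I-P_U)\varepsilon,\qquad x_U=\log(\|\varepsilon\|^2/\|r_U\|^2),\qquad \ell_U=2|U|L/n .$$
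Both $K\log L$ and $K\log(n/K)$ are $o(n)$.

We use the following bound of Davidson and Szarek (2001). Except with probability $2e^{-t^2/2}$, all singular values of an $n\times u$ standard Gaussian matrix, $u\le n$, are within $\sqrt u+t$ of $\sqrt n$.

### A.1 Models that fit as well as possible

**Lemma 1.** *Fix $\eta>0$. For every small enough fixed $\gamma>0$, the following hold w.o.p., where $U,U'$ range over the supersets of $M^*$ of size at most $2K$.*

*(i) $x_U\le\ell_U+\gamma$.*

*(ii) If $x_U\ge\ell_U-\gamma$ and $x_{U'}\ge\ell_{U'}-\gamma$, then $\|X_U^TX_U/n-I\|_{op}\le\eta$ and*
$$\Big|\langle r_U,r_{U'}\rangle-\frac{\|r_U\|^2\|r_{U'}\|^2}{\|r_{U\cap U'}\|^2}\Big|\le\eta\|\varepsilon\|^2 .$$

*(iii) For each integer $k\in[q,K]$, some $U$ of size $k$ has $x_U\ge\ell_U-\gamma$.*

*Proof.* Put $h=n/2-2K$. Let $B\sim\mathrm{Beta}(a_1,a_2)$ with $n/2-K\le a_1\le n/2$ and $1/2\le a_2\le K$. Writing $\mathrm B$ for the beta function, Stirling's formula gives
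$$EB^{-h}=\frac{\mathrm B(a_1-h,a_2)}{\mathrm B(a_1,a_2)}\le\frac{2}{\mathrm B(a_1,a_2)}=e^{o(n)} .\tag{1}$$
For $u\le4K$, the number of pairs $(U,U')$ whose union has size $u$ is at most
$$3^u\binom pu\le e^{uL+o(n)}=\exp\{h\cdot2uL/n+o(n)\}.\tag{2}$$

The variable $e^{-x_U}$ has such a beta distribution and is independent of $X$. Markov's inequality with (1) and (2) gives (i). A fixed $U$ violates the operator norm bound with probability at most $e^{-c(\eta)n}$. By independence, the expected number of such $U$ with $x_U\ge\ell_U-\gamma$ is at most $\exp\{\gamma n/2-c(\eta)n+o(n)\}$. This proves the first part of (ii).

For the second part let $D=U\cap U'$. The claim is trivial if the sets are nested. Otherwise write
$$r_U=\frac{\|r_U\|^2}{\|r_D\|^2}\,r_D+s_U,$$
where $s_U$ is orthogonal to $r_D$ and $X_D$, and similarly for $U'$. The quantity to be bounded is $\langle s_U,s_{U'}\rangle$.

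Condition on $(\varepsilon,X_D)$ and use the rotation invariance of the two independent groups of remaining columns. It shows that $x_D$, $x_U-x_D$ and $x_{U'}-x_D$ are independent, each being minus the logarithm of a variable as in (1). It also shows that the directions of $s_U$ and $s_{U'}$ are uniform in a space of dimension at least $n/2$, and independent of each other and of these three variables.

Under (i) and the hypothesis of (ii), the three variables sum to at least $\ell_{U\cup U'}-3\gamma$. The cosine between the two directions exceeds $\eta$ in absolute value with probability at most $2e^{-\eta^2n/4}$. So the expected number of violating pairs is at most $\exp\{3\gamma n/2-\eta^2n/4+o(n)\}$, which proves (ii).

For (iii), form $K$ disjoint batches of at least $e^L$ columns outside $M^*$. Start from $M^*$, and at each step add the best column of a fresh batch. Given the past, one fresh column multiplies the residual sum of squares by a $\mathrm{Beta}(a,1/2)$ variable with $n/4\le a\le n/2$.

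Let $L'=L-3\log L$ and $z=e^{-2L'/n}$. Integrating the density over $[ze^{-1/a},z]$ shows that this factor is at most $z$ with probability at least $ce^{-L'}/\sqrt L$. Hence a whole batch fails to achieve the factor $z$ with probability at most $e^{-L^2}$. More than $\gamma n/(8L)$ batches fail with probability at most $2^Ke^{-\gamma nL/8}$. Otherwise the model of size $k$ has
$$x_U\ge\frac{2L'}n\Big(k-q-\frac{\gamma n}{8L}\Big)\ge\ell_U-\gamma .\qquad\square$$

Call $\beta$ *$\gamma$-extreme* if $\|\beta\|_0\le K$ and $\log(\|r\|^2/n)\le-2\|\beta\|_0L/n+\gamma$. Put $b(\beta)=1-\|r\|^2/n$ and $U=\mathrm{supp}(\beta)\cup M^*$.

**Lemma 2.** *For every $\eta>0$ there is $\gamma>0$ such that, w.o.p., all $\gamma$-extreme $\beta,\beta'$ satisfy the following.*

*(a) $\|X_U^TX_U/n-I\|_{op}\le\eta$, $\|r-r_U\|^2\le\eta n$ and $\|v_{M^*}\|\le\eta$.*

*(b) Each of $\|v\|^2$, $\|Xv\|^2/n$ and $\langle\varepsilon,Xv\rangle/n$ is within $\eta$ of $b(\beta)$.*

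*(c) The overlap $\omega=\langle v,v'\rangle$ lies in $[-\eta,\ b(\beta)\wedge b(\beta')+\eta]$, and $(1-\omega)\langle r,r'\rangle/n$ is within $\eta$ of $(1-b(\beta))(1-b(\beta'))$.*

*Proof.* Write $\approx$ for an error that is arbitrarily small w.o.p. when $\gamma$ is small. Chi-square tail bounds give $\|\varepsilon\|^2/n\approx1$ and $\|P_{M^*}\varepsilon\|^2/n\approx0$.

Since $\|r\|^2=\|r_U\|^2+\|r-r_U\|^2$ and $qL=o(n)$, Lemma 1(i) gives $x_U\approx\ell_U$ and $\|r-r_U\|^2/n\approx0$. So Lemma 1(ii) applies, and $Xv/\sqrt n\approx P_U\varepsilon/\sqrt n$. Put $z=X^T\varepsilon/n$. As $X_U/\sqrt n$ is nearly an isometry, $v\approx z_U$, and $\|z_D\|^2\approx\|P_D\varepsilon\|^2/n$ for every $D\subseteq U$. This proves (a) and (b). Finally,
$$\omega\approx\|z_{U\cap U'}\|^2\approx1-\|r_{U\cap U'}\|^2/n,$$
so (c) follows from Lemma 1(ii). $\square$

**Lemma 3.** *Fix $\eta>0$.*

*(a) Let $\delta$ have level $b$, and put $x^*=-\log(1-b)$. For some $\gamma>0$, w.o.p. every feasible $\beta$ with gap at most $\gamma n$ is $\eta$-extreme, with $|b(\beta)-b|\le\eta$ and $|2\|\beta\|_0L/n-x^*|\le\eta$.*

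*(b) W.o.p., the fits of all information criteria with $2\le\lambda\le C_0L$, and the best subsets of all sizes in $[q,K]$, are $\eta$-extreme.*

*Proof.* (a) Put $x=2\|\beta\|_0L/n$. For an information criterion, Lemma 1(iii) gives $\min Q/n\le e^{-x^*}+\ell x^*$, up to an arbitrarily small error. So $x$ is bounded on $\{\Gamma\le n\}$. On that set Lemma 1(i) gives $Q(\beta)/n\ge e^{-x}+\ell x$, up to such an error. The function $e^{-x}+\ell x$ has the unique minimizer $x^*$ on $[0,\infty)$. Hence $x$ is close to $x^*$ and $\|r\|^2/n$ is close to $e^{-x^*}$. For best subset selection, apply the same argument to $e^{-x}$ on $[0,x^*+o(1)]$.

(b) For best subsets this is Lemma 1(iii). The same lemma gives a model of size $k_0=\lfloor K/2\rfloor$ with residual sum of squares at most $2n/L^2$. So a criterion with $\lambda\ge2$ selects at most $k_0+n/L^2\le K$ variables. Its fit is a best subset of its own size, which settles sizes at least $q$. For a smaller size, comparison with $M^*$ gives $\|r\|^2\le\|\varepsilon\|^2+\lambda q=\|\varepsilon\|^2+o(n)$, which suffices. $\square$

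Until the proof of Theorem 2, all levels are positive. For an information criterion, impose the constraint $\|\beta\|_0\le\bar k=\lceil(x^*+1)n/(2L)\rceil$. By Lemma 3, w.o.p. this excludes no vector with gap $o(n)$. For best subset selection put $\bar k=k$. We call the vectors with $\|\beta\|_0\le\bar k$ *states*, and from now on we minimize over states. W.o.p.,
$$\text{all columns have squared norm at most }2n,\qquad \|Xu\|^2\ge cn\|u\|^2\ \text{ if }\|u\|_0\le2\bar k .\tag{3}$$
For the second bound, note that there are at most $e^{Cn}$ supports, and that w.o.p. $X$ has norm at most $C\sqrt n$ on each. A fixed unit vector has $P(\|Xu\|\le t\sqrt n)\le(Ct)^n$. A net of fixed mesh on one support has $e^{o(n)}$ points, so a union bound applies.

Call a state *near-optimal* if its gap is at most $n^{3/4}$. By Lemmas 2 and 3, the following hold up to $o_p(1)$, uniformly over near-optimal states:
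$$\|v\|^2=\frac{\|Xv\|^2}n=\frac{\langle\varepsilon,Xv\rangle}n=b,\qquad \|v_{M^*}\|=\frac{\langle r,X\beta\rangle}n=\frac{\lambda(\|\beta\|_0-\|\widehat\beta\|_0)}n=0 .\tag{4}$$
In the same sense, for near-optimal states of two procedures of levels $b$ and $b'$,
$$0\le\omega\le b\wedge b',\qquad \frac{\langle r,r'\rangle}n=\frac{(1-b)(1-b')}{1-\omega}.\tag{5}$$
In particular, $\omega=0$ implies $\langle Xv,Xv'\rangle/n=bb'$. When $b=b'$,
$$\frac{\|X(\beta-\beta')\|^2}n=\frac{2(1-b)(b-\omega)}{1-\omega}.\tag{6}$$

### A.2 Perturbing the noise

Let $g\sim N(0,I_n/n)$ be independent of the data. Define
$$H(u)=\max_\beta\{2\langle u,X(\beta-\widehat\beta)\rangle-\Gamma(\beta)\}\ge0 .$$

**Lemma 4.** *For fixed $t>0$, $H(tg)$ is bounded in $L^2$ and $EH(tg)\to bt^2$. Moreover, fix $\rho>0$ and let $\zeta_n\to0$. With probability tending to 1, no state has both $\Gamma\le\zeta_n$ and $\|X(\beta-\widehat\beta)\|^2\ge\rho n$.*

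*Proof.* The function
$$\phi(\varepsilon)=\max_\beta\{2\langle\varepsilon,Xv\rangle-\|Xv\|^2-\lambda\|\beta\|_0\}$$
is convex, with gradient $2X\widehat v$ almost everywhere, and $\|X\widehat v\|\le\|\varepsilon\|+2\|X\beta^*\|$. Put $\sigma=(1+t^2/n)^{1/2}$ and $\varepsilon'=(\varepsilon+tg)/\sigma$, which is standard normal. Then
$$H(tg)=[\phi(\sigma\varepsilon')-\phi(\varepsilon')]+[\phi(\varepsilon')-\phi(\varepsilon)]-2t\langle g,X\widehat v\rangle .$$

By convexity, the first bracket lies between the values of $2(\sigma-1)\langle\varepsilon',Xv\rangle$ at the minimizers for the noises $\varepsilon'$ and $\sigma\varepsilon'$. Both minimizers have gap $O_p(1)$ for the noise $\varepsilon'$. By (4) and the bound on $\|X\widehat v\|$, the bracket tends to $bt^2$ in $L^2$.

The other two terms have mean zero, and the last is bounded in $L^2$. For the middle one, use the rotation argument of Pisier (1986). Join $\varepsilon$ to $\varepsilon'$ by the path $\varepsilon\cos a+\sqrt n\,g\sin a$, over an angle of at most $t/\sqrt n$. The velocity is standard normal and independent of the position. So the $L^2$ norm is at most $2t(E\|X\widehat v\|^2/n)^{1/2}$.

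If a state as in the last claim exists, then $E(H(tg)\mid X,\varepsilon)\ge ct\sqrt\rho-\zeta_n$. The probability of this is at most $Ct/\sqrt\rho+o(1)$. Let $t\to0$. $\square$

The next lemma transfers properties of the winner to any close competitor.

**Lemma 5.** *Let $\beta_0$ be a measurably chosen state with gap $O_p(1)$. For fixed $\theta,t>0$ put $\varepsilon^\dagger=\varepsilon+\theta Xv_0/n+tg$, and let $\beta^\dagger$ be the minimizer for the data $(X,\varepsilon^\dagger)$.*

*(a) Events of vanishing probability for $(X,\varepsilon)$ have vanishing probability for $(X,\varepsilon^\dagger)$.*

*(b) $\Gamma(\beta^\dagger)/2+\theta\|X(\beta^\dagger-\beta_0)\|^2/n\le B_n+o_p(1)$, where $B_n=O_p(1)$ does not depend on $\theta$.*

*(c) A state of any procedure of positive level, chosen from $(X,\varepsilon)$ with gap $O_p(1)$, has gap $O_p(1)$ for $(X,\varepsilon^\dagger)$.*

*Proof.* The total variation distance between the laws of $\varepsilon+tg$ and $\varepsilon$ tends to zero. Given the data, the term $\theta Xv_0/n$ shifts $tg$ by a bounded number of standard deviations, with probability tending to 1. The likelihood ratio of this shift has bounded second moment, so (a) follows from the Cauchy–Schwarz inequality.

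Up to a constant, the new objective is
$$\Gamma(\beta)-2t\langle g,X(\beta-\widehat\beta)\rangle-2\theta\langle Xv_0,Xv\rangle/n .$$
Since $\|Xv^\dagger\|=O_p(\sqrt n)$, we have $\Gamma(\beta^\dagger)=O_p(\sqrt n)$. So (4) applies to $\beta^\dagger$ and gives
$$-2\langle Xv_0,X(v^\dagger-v_0)\rangle=\|X(\beta^\dagger-\beta_0)\|^2+o_p(n).$$
Compare the new objective at $\beta^\dagger$ and $\beta_0$. This yields (b) with
$$B_n=\Gamma(\beta_0)-2t\langle g,X(\beta_0-\widehat\beta)\rangle+H(2tg)/2 .$$

For (c), use the $\Gamma$ and $H$ of the procedure in question. Its new objective is $O_p(1)$ at the given state, and its minimum is at least $-H(tg)-O_p(1)$. $\square$

### A.3 Deforming the design

**Lemma 6.** *Fix $\theta,\zeta>0$. With probability tending to 1, every state with $\|X(\beta-\widehat\beta)\|^2/n\le2b(1-b)-\zeta$ satisfies*
$$\Gamma(\beta)\ge\theta\|X(\beta-\widehat\beta)\|^2/n .$$

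*Proof.* Fix a large constant $s$. Consider the procedure with penalty $\lambda^\circ=\lambda/(1+sb/n)$, which has the same level. In this proof $\widehat\beta$, its support $M$, the fit $f=X\widehat\beta$, the residual $\widehat r$ and the gap $\Gamma^\circ$ refer to that procedure.

Let $w$ be $\widehat\beta$ with its coordinates in $M^*$ set to zero. Keep $Y$, and replace $X$ by
$$X'=X-\frac sn\,fw^T .\tag{7}$$
We show that the asserted inequality holds for $(X',Y)$ with penalty $\lambda$, and then that (7) asymptotically preserves probability. We work on an event $\mathcal G$, of probability tending to 1, on which (3) holds and the errors in Lemma 2(a) and (4)–(6) are bounded by a deterministic $o(1)$.

*Step 1: an identity.* For a state $\beta$, put
$$\Gamma'(\beta)=\|Y-X'\beta\|^2+\lambda\|\beta\|_0-\|\widehat r\|^2-\lambda|M| .$$
Only states with $\Gamma'\le n$ matter, and these have bounded norm by (3). Put
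$$\kappa=s\langle w,\beta\rangle/n=O(1/n),\qquad \beta^\circ=\frac{\beta}{1+\kappa},\qquad \Delta=X\beta^\circ-f,\qquad d=\|\beta\|_0-|M| .$$
Then $X'\beta-f=(1+\kappa)\Delta$, and $\Gamma^\circ=\Gamma^\circ(\beta^\circ)=-2\langle\widehat r,\Delta\rangle+\|\Delta\|^2+\lambda^\circ d$. Expanding the square gives
$$\Gamma'(\beta)=(1+\kappa)\Gamma^\circ+\kappa(1+\kappa)\|\Delta\|^2+(sb/n-\kappa)\lambda^\circ d .\tag{8}$$

We also need
$$\lambda^\circ|d|\le C(\Gamma^\circ+\|\Delta\|^2),\tag{9}$$
which is trivial if $\lambda=0$. Otherwise, no single deletion or addition improves $\widehat\beta$. By (3), this means $\widehat\beta_i^2\ge\lambda^\circ/(2n)$ for $i\in M$, and $(X^T\widehat r)_i^2\le2n\lambda^\circ$ for $i\notin M$.

Suppose $\beta^\circ$ drops $d_-$ variables and adds $d_+$, and put $D=n\|\beta^\circ-\widehat\beta\|^2$. Then $\lambda^\circ d_-\le2D$ and
$$\langle\widehat r,\Delta\rangle\le(2\lambda^\circ d_+D)^{1/2}\le\lambda^\circ d_+/4+2D .$$
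Hence $\lambda^\circ d_+/2\le\Gamma^\circ+6D$. Since $D\le C\|\Delta\|^2$ by (3), we obtain (9).

*Step 2: the inequality for the deformed data.* If $\beta^\circ$ is not near-optimal, the last two terms of (8) are $O(1)$, so $\Gamma'\ge n^{3/4}/2$. Otherwise $\kappa=s(\omega+o(1))/n$, where $\omega$ is the overlap of $\beta^\circ$ and $\widehat\beta$. Fix a small $\rho>0$, independent of $s$.

If $\|\Delta\|^2\le\rho n$, then $|b-\omega|\le C\rho+o(1)$ by (6). So (8) and (9) give
$$\Gamma'\ge\Gamma^\circ/2+sb\|\Delta\|^2/(2n).$$

If $\|\Delta\|^2>\rho n$, then (4) and (8) give
$$\Gamma'\ge\Gamma^\circ/2+s\omega\|\Delta\|^2/n-o(1).$$
Here $\omega\ge-o(1)$. By the last claim of Lemma 4, we may shrink $\mathcal G$ so that this lower bound is positive. If also $\|X'\beta-f\|^2/n\le2b(1-b)-\zeta$, then (6) gives $\omega\ge c(\zeta)>0$.

These bounds show that the unique minimizer for $(X',Y)$ is the state with $\beta^\circ=\widehat\beta$, namely $\widehat\beta/(1-s\|w\|^2/n)$. Its fit is $f$, and $\Gamma'$ is the gap function. For large $s$, the asserted inequality holds for $(X',Y)$.

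*Step 3: change of variables.* The new minimizer and its fit determine $\widehat\beta$ and $f$, and hence $X$. So (7) is injective on $\mathcal G$.

Fix $Y$ and $X_{M^*}$. The remaining columns are standard Gaussian. On the region where the selected support is $M$, only the columns in $T=M\setminus M^*$ move. Under a perturbation $A$ of $X_T$, the differential of $fw_T^T$ has the following block triangular form.

- If the columns of $A$ lie in the span of $X_M$, then $df=0$ and $d\widehat\beta_M=-X_M^+Aw_T$, where $X_M^+$ is the pseudo-inverse. The image consists of matrices $fu^T$, and $fu^T\mapsto-\langle u,w_T\rangle fw_T^T$. The only nonzero eigenvalue on this block is $-\|w\|^2$, with multiplicity one.
- The component of the differential orthogonal to that span is $(I-P_M)Aw_Tw_T^T$. The only nonzero eigenvalue on this block is $\|w\|^2$, with multiplicity $n-|M|$.

So the Jacobian of (7), multiplied by the ratio of Gaussian densities, is
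$$\Big(1-\frac{s\|w\|^2}n\Big)^{n-|M|}\Big(1+\frac{s\|w\|^2}n\Big)\exp\Big\{\frac sn\langle f,Xw\rangle-\frac{s^2\|f\|^2\|w\|^2}{2n^2}\Big\}.$$
By Lemma 2(a), $\langle f,Xw\rangle/n=\langle\widehat\beta,w\rangle+o(1)=\|w\|^2+o(1)$. The product is therefore $1+o(1)$, uniformly on $\mathcal G$. Consequently, for all events $A_n$,
$$P\{(X,Y)\in A_n\}\ge P\{(X',Y)\in A_n\}-o(1).\tag{10}$$
Together with Step 2, this proves the lemma. $\square$

### A.4 The clusters

**Lemma 7.** *(a) The decomposition into clusters in Theorem 1 holds. For fixed $x$, the number of clusters with $G_{n,j}\le x$ is $O_p(1)$.*

*(b) Let $\beta_j$ minimize the gap in the $j$th cluster $\mathcal C_j$, and put*
$$W_j(u)=\max_{\beta\in\mathcal C_j}\{2\langle u,X(\beta-\beta_j)\rangle-\Gamma(\beta)+G_{n,j}\}.$$
*For fixed $j,x,t$, we have $W_j(tg)\,1\{G_{n,j}\le x\}\to0$ in probability.*

We set $G_{n,j}=\infty$ when there is no $j$th cluster. The $\beta_j$ are chosen as functions of the Gram matrix of $(X,\varepsilon)$.

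*Proof.* (a) Fix $x,\zeta>0$. Suppose that, with probability not tending to zero, there are states $\beta_0,\beta'$ with gaps at most $x$ and
$$\zeta\le\|X(\beta_0-\beta')\|^2/n\le2b(1-b)-\zeta .$$
Choose them measurably, using $\widehat\beta$ when none exist. Apply Lemma 5 to $\beta_0$ with a large $\theta$. With probability not tending to zero, the pair $\beta^\dagger,\beta'$ satisfies the same inequalities with $\zeta/2$. By Lemmas 5(a) and 6, the new gap of $\beta'$ diverges on that event. This contradicts Lemma 5(c).

By (5) and (6), no pair has $\|X(\beta-\beta')\|^2/n$ above $2b(1-b)+o_p(1)$. Let $x\to\infty$ and $\zeta\to0$ slowly. Being close is then an equivalence relation on $\{\Gamma\le x_n\}$, and its classes are the clusters.

Put $\sigma_b=2\sqrt{b(1-b)}$. Given the data, any fixed number of the variables $2\langle g,X(\beta_j-\widehat\beta)\rangle$ have asymptotically the joint law of $\sigma_b(N_j-N_1)$, with independent standard normal $N_j$. So if there are $m$ clusters with gap at most $x$, then
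$$E(H(g)\mid X,\varepsilon)\ge\sigma_bE\max_{j\le m}N_j-x-o(1).$$
Tightness follows from Lemma 4 and Markov's inequality.

(b) On $\{G_{n,j}\le x\}$ apply Lemma 5 with $\beta_0=\beta_j$. For large $\theta$, the probability that $\beta^\dagger\notin\mathcal C_j$ is asymptotically as small as we wish. Put $\Delta(g)=X(\beta^\dagger-\beta_j)$. The term of the new objective that contains $\theta$ varies by $o_p(1)$ over $\mathcal C_j$. Therefore, when $\beta^\dagger\in\mathcal C_j$,
$$0\le W_j(tg)\le2t\langle g,\Delta(g)\rangle+o_p(1).\tag{11}$$

Fix $a>0$. Given the data, let $\mathcal A$ be the set of $g$ such that $\beta^\dagger\in\mathcal C_j$ and $(X,\varepsilon^\dagger)$ satisfies Lemma 6 with the constants $2at$ and $b(1-b)$. The second requirement holds with probability tending to 1, by Lemma 5(a). For $g,g'\in\mathcal A$, add the gaps of the two minimizers in each other's problem. This gives
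$$2t\langle g-g',\Delta(g)-\Delta(g')\rangle\ge4at\|\Delta(g)-\Delta(g')\|^2/n .$$
Hence $g\mapsto g-a\Delta(g)/n$ is injective on $\mathcal A$. Where the selected support is $M$, this map is affine with determinant $(1-at/n)^{|M|}=1-o(1)$. A change of variables yields
$$E\Big[1_{\mathcal A}\exp\big\{a\langle g,\Delta\rangle-a^2\|\Delta\|^2/(2n)\big\}\,\Big|\,X,\varepsilon\Big]\le1+o(1).$$
On $\mathcal A$ we have $\|\Delta\|^2/n\le\rho_n$. So $P(g\in\mathcal A,\ \langle g,\Delta\rangle>\zeta)\le e^{-a\zeta}+o(1)$ for every $\zeta>0$. Let $a\to\infty$, then $\theta\to\infty$, and use (11). $\square$

### Proof of Theorem 1

Pass to a subsequence along which $(G_{n,j})_j$ converges in distribution in $[0,\infty]^{\mathbb N}$, to $(\bar G_j)_j$ say.

*Step 1: the increments are at least exponential.* Fix $j\ge1$ and $\theta>0$. Let $\phi_j(\varepsilon)$ be the maximum of
$$\sum_{i=1}^j\{2\langle\varepsilon,Xv^{(i)}\rangle-\|Xv^{(i)}\|^2-\lambda\|\beta^{(i)}\|_0\}$$
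over $j$-tuples of states whose fitted vectors are at pairwise squared distance at least $nb(1-b)$. The constraint does not involve $\varepsilon$, so $\phi_j$ is convex. Therefore the almost everywhere defined map
$$\Psi(\varepsilon)=\varepsilon+\frac\theta{2n}\nabla\phi_j(\varepsilon)$$
does not decrease distances. It follows that the preimage of a set has Lebesgue measure at most that of the set. Hence, for $F\ge0$,
$$EF(X,\varepsilon)\ge E\big[F(X,\Psi(\varepsilon))\,e^{(\|\varepsilon\|^2-\|\Psi(\varepsilon)\|^2)/2}\big].\tag{12}$$

Fix $x$, and work on the event that the decomposition holds and $G_{n,j}\le x$. An optimal tuple then consists of minimizers of the $j$ leading clusters. So $\Psi(\varepsilon)=\varepsilon+(\theta/n)\sum_{i\le j}Xv_i$. By (4), the exponential factor in (12) is $e^{-j\theta b}+o_p(1)$. In particular, (12) shows that on this event the decomposition fails at $\Psi(\varepsilon)$ only with vanishing probability.

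Up to a constant, $\Psi$ lowers the objective of a state by $(2\theta/n)\sum_{i\le j}\langle Xv_i,Xv\rangle$. This is $O_p(1)$ for all states with bounded gap in either problem. By (4) and (5), it equals $2\theta(b+(j-1)b^2)+o_p(1)$ on the $j$ leading clusters, and $2\theta jb^2+o_p(1)$ on the others. Thus $G_{n,1},\dots,G_{n,j}$ change by $o_p(1)$, and the next increment becomes at least $z-o_p(1)$, where $z=2\theta b(1-b)$.

Apply (12) to the indicator that this increment is at least $z-\zeta$, multiplied by a nonnegative continuous function of $G_{n,1},\dots,G_{n,j}$ with compact support. Let $n\to\infty$ and then $\zeta\to0$. On $\{\bar G_j<\infty\}$ we obtain
$$P(\bar G_{j+1}-\bar G_j\ge z\mid\bar G_1,\dots,\bar G_j)\ge\exp\Big\{-\frac{jz}{2(1-b)}\Big\}.\tag{13}$$
By successive quantile coupling, we can arrange that $\bar G_j\ge G_j$ for all $j$.

*Step 2: equality.* A maximizer in the definition of $H(g)$ has gap at most $H(2g)=O_p(1)$. So Lemma 7 gives
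$$H(g)\xrightarrow{d}\max_j\{\sigma_b(N_j-N_1)-\bar G_j\}.$$
By Lemma 4, $E\max_j\{\sigma_bN_j-\bar G_j\}=b$.

Let $\xi_1>\xi_2>\cdots$ be the points of a Poisson process with intensity $e^{-\xi/(2(1-b))}d\xi$. Then $(\xi_1-\xi_j)_j$ has the law of $(G_j)_j$. By the displacement theorem, the points $\xi_j+\sigma_bN_j$ form the same process shifted by $\sigma_b^2/(4(1-b))=b$. Hence also $E\max_j\{\sigma_bN_j-G_j\}=b$.

Given $(G_j)$, every index is the unique maximizer with positive probability. So the two expectations can agree only if $\bar G_j=G_j$ almost surely for every $j$. This proves the theorem for one procedure.

*Step 3: different levels have zero overlap.* Consider levels $b>\tilde b$, and mark the objects of the second procedure with a tilde. Fix $x,\zeta>0$. Apply the deformation (7) belonging to the first procedure.

By (3), a state $\tilde\beta$ with bounded gap before or after the deformation has bounded norm. Its objective changes by $O_p(1)$, so it is near-optimal for the original data. Let $\omega$ be its overlap with $\widehat\beta$. Its new residual is $\tilde r+(s/n)\langle w,\tilde\beta\rangle f$. Since $f=Y-\widehat r$, (4) and (5) show that its objective increases by
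$$2s\,\omega\,\frac{(1-\tilde b)(b-\omega)}{1-\omega}+o_p(1).$$
For $\omega\ge\zeta$, this is at least $2s\zeta(1-\tilde b)(b-\tilde b)-o_p(1)$.

The vectors $\tilde v_1,\dots,\tilde v_m$ are asymptotically orthogonal. By Bessel's inequality, one of them has $\omega\le m^{-1/2}+o_p(1)$. Its objective increases by at most $2sm^{-1/2}+o_p(1)$, and its original gap is $O_p(1)$ by Step 2.

Choose $m$ large and then $s$ large. With probability arbitrarily close to 1, every state with overlap at least $\zeta$ then has gap above $x$ in the deformed data. The deformation changes $\widehat\beta$ by $O(1/n)$. So by (10),
$$\sup\{|\langle\widehat v,\tilde v\rangle|:\tilde\Gamma(\tilde\beta)\le x\}\to0\quad\text{in probability}.$$

The same holds with $\widehat v$ replaced by $v_j$, for each fixed $j$. Otherwise apply Lemma 5 with $\beta_0=\beta_j$ and a large $\theta$. With probability close to 1 the new minimizer lies in $\mathcal C_j$, and hence within $o(1)$ of $\beta_j$ by (3). The offending $\tilde\beta$ keeps a gap of order $O_p(1)$. By Lemma 5(a), this contradicts the last display.

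*Step 4: independence.* By Step 3 and (5), the map $\Psi$ for one level shifts the objective of any other level by a constant plus $o_p(1)$, on all states with bounded gap. So the gaps of the other levels are asymptotically unchanged. In a joint subsequential limit, (13) therefore remains true after conditioning on the other levels as well. By Step 2, its two sides have the same expectation, so it is an equality. This proves independence. $\square$

### Proof of Theorem 2

The limits of $\mathrm{Tr}$ and $\mathrm{Err}$ follow from Lemmas 2 and 3. These lemmas also apply to each training sample, and there are at most $n^{n_v}$ distinct ones. So $\|\widehat v_{-I}\|^2\to b$ in probability, uniformly in $I$. For $b>0$, all training fits are also states with probability tending to 1.

Given the training sample, the validation residual satisfies
$$e_I=\varepsilon_I-X_I\widehat v_{-I}\sim N\big(0,(1+\|\widehat v_{-I}\|^2)I_{n_v}\big).\tag{14}$$
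If $b=0$, the average of $\|X_I\widehat v_{-I}\|^2$ tends to zero in probability, so $CV=\|\varepsilon\|^2/n+o_p(1)\to1$.

Let $b>0$ and fix $I$. The training fit maximizes $\|r_I(\beta)\|^2-\Gamma(\beta)$. Hence $\Gamma(\widehat\beta_{-I})\le\|e_I\|^2=O_p(1)$, and the fit lies in a cluster of index $j_I=O_p(1)$.

Given the Gram matrix, the data are invariant in law under rotations of $\mathbb R^n$. So for a fixed unit vector $u$, $W_j(tu)$ has the law of $W_j(tg/\|g\|)$. The function $W_j$ is convex, nonnegative and zero at the origin, so it is nondecreasing along rays. Lemma 7 therefore gives $W_j(tu)=o_p(1)$.

Apply this to the signed coordinate vectors in $I$. With $j=j_I$ and $d=X_I(\widehat\beta_{-I}-\beta_j)$, we get
$$2t\|d\|_\infty-o_p(1)\le\Gamma(\widehat\beta_{-I})-G_{n,j}\le\|e_I\|^2-\|r_I(\beta_j)\|^2\le\|d\|\big(\|e_I\|+\|r_I(\beta_j)\|\big).$$
The last factor is $O_p(1)$ and $t$ is arbitrary, so $d=o_p(1)$. Thus $e_I=r_I(\beta_{j_I})+o_p(1)$, and $j_I$ maximizes $\|r_I(\beta_j)\|^2-G_{n,j}$ up to $o_p(1)$.

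By (5),
$$\langle r(\beta_i),r(\beta_j)\rangle/n\to(1-b)^2+b(1-b)1\{i=j\}.$$
A fixed number of entries of a uniformly random orthogonal matrix, multiplied by $\sqrt n$, converge to independent standard normal variables. So $(r_I(\beta_j))_j$ converges to $(R_j)_j$, independently of the gaps, and independently over disjoint validation sets. The limiting maximizer is almost surely unique. Hence, jointly for finitely many disjoint validation sets, each assigned to one of the procedures, the $e_I$ converge to copies of the corresponding $R_J$. These copies are conditionally independent given the gaps.

Let $CV^A$ be the CV error with each $\|e_I\|^2$ truncated at $A$. Two sets drawn independently from $\mathcal S$ intersect with probability at most $n_v^2/n$. So all joint moments of the $CV^A(\delta_l)$ converge to those of the variables $E(\|R_J\|^2\wedge A\mid G_1,G_2,\dots)/n_v$. These are bounded, and they are independent across levels by Theorem 1. By (14), the truncation can be removed, and $R_J\sim N(0,(1+b)I_{n_v})$. This gives the limit law and $EV_b=1+b$.

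Finally, $\|R_J\|^2\ge\|R_1\|^2$, so $V_b\ge1-b$. Hold the differences $G_j-G_2$, $j\ge2$, fixed. They are independent of $G_2$. The best index among $j\ge2$ does not depend on $G_2$, and the event $\{J\ne1\}$ decreases to a null set as $G_2\to\infty$. By dominated convergence, $V_b\to1-b$. Since $G_2$ is unbounded, the essential infimum is $1-b$. $\square$

### Proof of Theorem 3

Fix $\zeta\in(0,1)$. For every $b\in(1-\zeta/2,1)$ we have $P(V_b<\zeta)>0$. There are uncountably many such $b$, so infinitely many have $P(V_b<\zeta)\ge c$ for some common $c>0$. Take $m$ of them. Theorem 2 gives
$$\limsup_nP\{CV(\widehat\delta)\ge\zeta\}\le(1-c)^m .$$
As $m$ is arbitrary, $CV(\widehat\delta)\to0$ in probability.

Each training fit satisfies $\|e_I\|^2-\Gamma(\widehat\beta_{-I})\ge\|r_I(\widehat\beta)\|^2$. Since observations are validated equally often, $CV(\delta)\ge\mathrm{Tr}(\delta)$ for every $\delta$. Thus $\mathrm{Tr}(\widehat\delta)\to0$.

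By Lemma 1(i), the selected model then has at least $q$ variables with probability tending to 1. Lemmas 3(b) and 2(b) give
$$\mathrm{Err}(\widehat\delta)=2-\mathrm{Tr}(\widehat\delta)+o_p(1)\to2 .$$
Finally, $\Lambda_n$ contains procedures of arbitrarily small level, so $\min_\delta\mathrm{Err}(\delta)\to1$. $\square$

### Proof of Theorem 4 and Corollary 4.1

The training error is nondecreasing in $\lambda$. Apply Lemma 3(a) on a finite grid of values of $\lambda/(2L)$, and then Lemmas 3(b) and 2(b). For every $\eta>0$, w.o.p.,
$$\sup_{2\le\lambda\le C_0L}\big|\,\|\widehat v\|^2-(1-\lambda/(2L))_+\big|\le\eta .$$
Replacing $n$ by a training size in $[n/2,n]$ changes $L$ by at most $\log2$. So, with probability tending to 1, the same bound with $2\eta$ holds for all $e^{o(n)}$ training samples at once.

By (14), each validation error is $1+\|\widehat v_{-I}\|^2$ times a $\chi^2_{n_v}/n_v$ variable. For one split, the expected maximum over $\Lambda_n$ of the deviations of these variables from 1 is $O((\log|\Lambda_n|/n_v)^{1/2})$, by chi-square tail bounds. Averaging over the splits and applying Markov's inequality proves Theorem 4.

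Sufficiency in the corollary follows from Theorem 4. If $n_v$ does not tend to infinity, it is constant along a subsequence. Along that subsequence, Theorem 2 shows that BIC is preferred with probability at least $P(V_b<1)-o(1)$, and $P(V_b<1)>0$. $\square$

## References

[1] Allen, D.M., 1974. The relationship between variable selection and data augmentation and a method for prediction. *Technometrics* 16, 125-127.

[2] Breiman, L., 1996. Heuristics of instability and stabilization in model selection. *The Annals of Statistics* 24, 2350-2383.

[3] Breiman, L., Spector, P., 1992. Submodel selection and evaluation in regression. The X-random case. *International Statistical Review* 60, 291-319.

[4] Burman, P., 1989. A comparative study of ordinary cross-validation, v-fold cross-validation and the repeated learning-testing methods. *Biometrika* 76, 503-514.

[5] Chatterjee, S., 2014. *Superconcentration and Related Topics*. Springer.

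[6] Davidson, K.R., Szarek, S.J., 2001. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317-366. North-Holland.

[7] Derrida, B., 1981. Random-energy model: an exactly solvable model of disordered systems. *Physical Review B* 24, 2613-2626.

[8] Foster, D.P., George, E.I., 1994. The risk inflation criterion for multiple regression. *The Annals of Statistics* 22, 1947-1975.

[9] Gamarnik, D., Zadik, I., 2022. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *The Annals of Statistics* 50, 880-903.

[10] Kearns, M., Ron, D., 1999. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation* 11, 1427-1453.

[11] Kohavi, R., 1995. A study of cross-validation and bootstrap for accuracy estimation and model selection. In *Proceedings of the 14th International Joint Conference on Artificial Intelligence*.

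[12] Li, K.-C., 1987. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *The Annals of Statistics* 15, 958-975.

[13] Mikkelsen, F.R., Hansen, N.R., 2018. Degrees of freedom for piecewise Lipschitz estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 54, 819-841.

[14] Nachum, I., Urbanke, R., Weinberger, T., 2026. Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.

[15] Obuchi, T., Sakata, A., 2019. Cross validation in sparse linear regression with piecewise continuous nonconvex penalties and its acceleration. arXiv:1902.10375.

[16] O'Connell, N.S., Speiser, J.L., 2026. A theory of cross-validation variance. arXiv:2611.14463.

[17] Patil, P., Wu, Y., Tibshirani, R.J., 2024. Failures and successes of cross-validation for early-stopped gradient descent. arXiv:2402.16793.

[18] Pintelas, E., 2026. The variance of cross-validation in the proportional regime: exact laws and critical learners. arXiv:2612.41595.

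[19] Pisier, G., 1986. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 167-241. Springer.

[20] Rahnama Rad, K., Zhou, W., Maleki, A., 2020. Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions. arXiv:2003.01770.

[21] Ruzmaikina, A., Aizenman, M., 2005. Characterization of invariant measures at the leading edge for competing particle systems. *The Annals of Probability* 33, 82-113.

[22] Shao, J., 1993. Linear model selection by cross-validation. *Journal of the American Statistical Association* 88, 486-494.

[23] Stone, M., 1974. Cross-validatory choice and assessment of statistical predictions. *Journal of the Royal Statistical Society: Series B* 36, 111-147.

[24] Stone, M., 1977. An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. *Journal of the Royal Statistical Society: Series B* 39, 44-47.

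[25] Subag, E., Zeitouni, O., 2017. The extremal process of critical points of the pure p-spin spherical spin glass model. *Probability Theory and Related Fields* 168, 773-820.

[26] Tibshirani, R.J., 2015. Degrees of freedom and model search. *Statistica Sinica* 25, 1265-1296.

[27] van der Vaart, A.W., Dudoit, S., van der Laan, M.J., 2006. Oracle inequalities for multi-fold cross validation. *Statistics and Decisions* 24, 351-371.

[28] Yang, Y., 2007. Consistency of cross validation for comparing regression procedures. *The Annals of Statistics* 35, 2450-2473.

[29] Zhang, Y., Yang, Y., 2015. Cross-validation for selecting a model selection procedure. *Journal of Econometrics* 187, 95-112.
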